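# Leading Digits Buy a Factor of Two: Sizing Context Dashboards When Only the Agent Knows What Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

When a tool agent overflows its context window, the runtime knows how large each block is and the agent knows which blocks it will need. A dashboard passes the first kind of knowledge to the holder of the second. We ask how long it must be if the agent is to make room within a factor α of the optimal recovery cost, whatever its needs are. For $n$ blocks of at most $U$ tokens, with $n\ge\log U$ and a budget bar of fixed precision, we determine the answer up to constant factors. There are two sharp thresholds, $e/(e-1)$ and $2$. Above $2$, leading digits suffice and $\Theta(n\log\log U)$ bits are optimal. Below $e/(e-1)$, no encoding is asymptotically shorter than the exact ledger. In between, the optimum is $\Theta(n\log\min\{n,U\})$ bits, attained by reporting differences between blocks to a randomized agent. For deterministic agents the middle regime disappears.

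| Target ratio | Randomized | Deterministic | Ledger for the randomized bound |
|---|---|---|---|
| $1<\alpha<\frac{e}{e-1}$ | $\Theta(n\log U)$ | $\Theta(n\log U)$ | exact sizes |
| $\frac{e}{e-1}<\alpha<2$ | $\Theta(n\log\min\{n,U\})$ | $\Theta(n\log U)$ | rounded differences, or exact sizes if shorter |
| $\alpha>2$ | $\Theta(n\log\log U)$ | $\Theta(n\log\log U)$ | rounded sizes |

**Table 1: What a dashboard must show.** Optimal ledger length in bits, over all encodings and all agent policies.

## 1 Introduction

A long-running agent eventually holds more material than its context window admits. It must then archive some blocks, and every archived block that turns out to matter must be recovered. Choosing well requires token counts, which the runtime tracks, and judgments of relevance, which the agent forms as it works.

Existing systems either let the runtime choose or let the agent choose without reliable token counts. Xu, Li and Zhang [1] connect the two with VISTA, whose dashboard has a budget bar and one ledger row per block. They also quantify the information needed. In their make-room instance, one of $n$ blocks is $\kappa$ times larger than the others, and efficient archiving takes $\Theta(\log(n/\kappa))$ bits.

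In that instance the largest block is also the only expendable one. The runtime could solve it alone, and a single pointer could replace the ledger. A dashboard is most useful in the opposite situation, where size says nothing about relevance and the runtime must describe the sizes without knowing the agent's priorities. We ask how short that description can be. The example dashboard in [1] suggests a concrete version of the question, since it prints sizes to three significant digits while the theory assumes exact sizes. What does rounding lose, and could the same bits be spent better?

Rounding loses a factor of two, and doing better can require a much longer dashboard. Our contributions are the following.

- We formulate making room with private relevance and determine the optimal ledger length at every constant ratio $\alpha>1$ other than the two thresholds (Theorem 1).
- We give a policy with ratio arbitrarily close to $e/(e-1)$ that sees only leading digits of the remaining overflow and $O(\log n)$ bits per block. It extends ski rental to arbitrary knapsack-cover instances whose demand is known only approximately.
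- For the weaker feedback analyzed in [1], a bare overflow flag, we show that the first threshold moves to exactly $e$ (Theorem 2).

## 2 Methodology

### 2.1 Problem Setup

Logarithms are binary, $x(S)=\sum_{j\in S}x_j$, and $\beta:=e/(e-1)\approx1.582$.

**Definition 1 (Make-room instance with private costs).** There are $n$ blocks with sizes $s_j\in\{1,\dots,U\}$ and costs $c_j\ge0$. The context is over budget by an integer $D$ with $1\le D\le s([n])$. A set $S$ *clears* if $s(S)\ge D$, and $\mathrm{OPT}$ is the least cost of a clearing set. The runtime knows $(s,D)$ and the agent knows $c$.

If $c_j$ is the probability that block $j$ is needed again, then $c(S)$ is the expected number of recovery obligations, the quantity studied in [1].

**Definition 2 (Dashboard of length $I$).** The runtime sends a *ledger* $Y\in\{0,1\}^I$, which is any function of $(s,D)$ and shared coins $\omega$. The agent then archives blocks one at a time, irrevocably, until the archived set $H$ clears. Before each step a *budget bar* shows the remaining overflow $D-s(H)$, truncated to its $g$ leading binary digits. The scheme has *ratio* $\alpha$ if the final set satisfies $\mathbb E\,c(H)\le\alpha\,\mathrm{OPT}$ on every instance. It is *deterministic* if it uses no coins.

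Asymptotic statements hold for all sufficiently large $U$ and all $n\ge\log U$. Their constants depend only on the ratio and on $g$.

### 2.2 Ledgers

**Exact ledger.** Sending $(s,D)$ takes $O(n\log U)$ bits and gives ratio $1$.

**Rounded ledger.** Sending the $g$ leading binary digits and the exponent of each size takes $n(\log\log U+g+O(1))$ bits.

**Difference ledger.** The third ledger also has $n$ rows, but each row gives an approximate value for a short signed sum, such as $s_3+s_7-s_5$. With well-chosen rows, the agent can match the best set of any given cost, even if it cannot tell whether that set clears.

**Lemma 1 (Differences yield dominating sets).** *For $0<\varepsilon\le1$ there is a ledger of $O(n(\varepsilon^{-1}\log n+\log\log U))$ bits with the following property. For any costs $c$, any $W\subseteq[n]$ and any $y>0$, the agent can find $Q(W,y)\subseteq W$ with $c(Q(W,y))\le(1+\varepsilon)y$ and*
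$$s(Q(W,y))\ge s(O)\quad\text{for all }O\subseteq W\text{ with }c(O)\le y .$$

### 2.3 Agent Policies

With the rounded ledger, the primal–dual algorithm of Carnes and Shmoys [2] loses almost nothing from its usual guarantee.

**Proposition 1 (Leading digits give a factor of two).** *The rounded ledger admits a deterministic policy of ratio $2(1+2^{1-g})$.*

To go below two, the agent archives cheap batches that shrink the overflow, which makes the bar more precise in absolute terms. At a random moment it tries to finish. It then archives either a set known to clear or a cheaper dominating set that might fail. A failure shows that the optimum is more expensive than previously known, and this increase pays for the repair.

**Proposition 2 (Differences and randomness give $e/(e-1)$).** *For every $\alpha>\beta$ and every sufficiently large fixed $g$, some randomized scheme of length $O(n\log n)$ has ratio $\alpha$.*

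### 2.4 Theory: Each Ledger Is Optimal in Its Range

The lower bounds apply to arbitrary encodings. Full proofs of all statements are in Appendices A–G.

**Proposition 3 (Finding the large block).** *Even with an exact bar, ratio $\alpha<2$ requires $\Omega(n\log\min\{n,U\})$ bits, and every constant ratio requires $\Omega(n\log\log U)$ bits.*

**Proposition 4 (Knowing when to finish).** *For every fixed $g\ge1$, ratio $\alpha<\beta$ requires $\Omega(n\log U)$ bits. For deterministic schemes the same holds for every $\alpha<2$.*

**Theorem 1 (Length–ratio tradeoff).** *Fix $\alpha>1$ with $\alpha\notin\{\beta,2\}$. There is $g_0(\alpha)$ such that, for every fixed $g\ge g_0(\alpha)$, the least length of a scheme with ratio $\alpha$ is*
$$
\begin{cases}
\Theta(n\log U), & \alpha<\beta,\\
\Theta(n\log\min\{n,U\}), & \beta<\alpha<2,\\
\Theta(n\log\log U), & \alpha>2 .
\end{cases}
$$
*For deterministic schemes it is $\Theta(n\log U)$ when $\alpha<2$ and $\Theta(n\log\log U)$ when $\alpha>2$.*

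*Proof.* The exact ledger and Propositions 1 and 2 give the upper bounds. Propositions 3 and 4 give the lower bounds. ∎

The three orders are all different when $\log\log U\ll\log n\ll\log U$.

**Theorem 2 (Overflow flag only).** *Suppose the bar is removed, so that the agent learns only whether overflow remains. The least length of a randomized scheme is $\Theta(n\log U)$ for $1<\alpha<e$, is $O(n\log\min\{n,U\})$ for $\alpha>e$, and is $\Theta(n\log\log U)$ for $\alpha>2e$.*

## 3 Analysis

**Why does rounding stop at two?** Take many blocks of equal cost and equal displayed size, only one of which is large enough to clear. The agent will almost certainly archive two. Any fixed number of digits admits such a tie. The runtime cannot simply point out the right block, because the agent's private costs determine which blocks are in contention.

**Where does ski rental come from?** Suppose a cheap block appears to match the overflow. Archiving it either clears or leaves a much smaller overflow, which appears to match another cheap block, and so on. An expensive block would clear at any time. Archiving cheap blocks is renting, and archiving the expensive one is buying. Proposition 4 hides the rental period deep in the digits of one block's size. Proposition 2 shows that no interaction among overlapping sets makes the problem harder than this.

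**What does this say about a real dashboard?** If the sizes and the remaining overflow are truncated to three significant decimal digits, the proof of Proposition 1 gives ratio $2.02$ at any context length. For this guarantee the bar must round the overflow itself. A rounded figure for total usage may say nothing about a small overflow.

## 4 Related Work

**Information in context management.** The overflow flag, the recovery cost and the idea of measuring a dashboard in bits come from [1], whose bound concerns locating one block. Tirmazi et al. [3] use communication complexity to study how much content a compacted context must retain. Our messages describe only sizes, and all content remains recoverable.

**Covering an uncertain demand.** With full information, Definition 1 is minimum knapsack. Proposition 1 is a routine perturbation of the analysis in [2], which rests on knapsack-cover inequalities [4]. For exact sizes and a completely unknown demand, Epstein et al. [5] prove tight ratios of $4$ and $e$; see also [6] and the online bidding bounds in [7]. Theorem 2 uses the same bidding strategy. It adds that ratio $e$ can be approached without exact sizes, and that no message of $o(n\log U)$ bits beats it, even from a sender who knows the demand.

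The exponential stopping law for ski rental is due to Karlin et al. [8], and Chawla et al. [9] extend the ratio $\beta$ to falling purchase prices. In those problems every purchase succeeds, and the optimum rents along the same path as the algorithm. Neither property holds here, and Proposition 2 supplies the missing argument.

**Encodings and lower bounds.** Cabello et al. [10] encode the signs of short sums by a vertex of a polyhedron. Lemma 1 borrows this device, adds relative accuracy, and derives domination for sets of unbounded cardinality. Our lower bounds follow the augmented-indexing pattern [11], in which the receiver knows a prefix and needs the next symbol.

## 5 Conclusion

When relevance is private to the agent, the required dashboard length grows at least linearly with the number of blocks. Leading digits are optimal for ratios above two. Differences let a randomized agent approach $e/(e-1)$. With a bar of fixed precision, any further improvement requires a constant fraction of the exact ledger.

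## A Technical Setup

Write $\hat x$ for $x$ truncated to $g$ binary digits. For any $\theta\ge2^{1-g}$,
$$\hat x\le x\le(1+\theta)\hat x.\tag{1}$$

Let $\mathrm{MI}$ denote mutual information in bits and $\mathrm{TV}$ total variation distance. Suppose the symbols $X_{i,t}$, for $i\in[N]$ and $t\in[d]$, and the coins $\omega$ are mutually independent. If $Y$ has $I$ bits, the chain rule gives
$$\sum_{i,t}\mathrm{MI}(X_{i,t};\,Y,\omega,X_{i,<t})=\sum_i \mathrm{MI}(X_i;Y,\omega)\le I.\tag{2}$$

We use two consequences of Pinsker's inequality.

- **(P1)** The law of a pair $(X,Z)$ is within total variation $\sqrt{\mathrm{MI}(X;Z)}$ of the product of its marginals.
- **(P2)** If $X$ is a uniform bit, the two conditional laws of $Z$ satisfy $\mathrm{TV}^2\le2\ln2\cdot\mathrm{MI}(X;Z)$.

Policies are extended arbitrarily to histories that cannot occur. To archive a set means to archive its remaining members one by one, stopping if the overflow clears.

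## B Proof of Proposition 1

Put $\theta=2^{1-g}$ and let $r_i$ be the overflow before step $i$. For each block $j$ not yet archived, set $u_{ij}=\min\{s_j,r_i\}$ and $\hat u_{ij}=\min\{\hat s_j,\hat r_i\}$. For archived blocks set both to zero. By (1), $\hat u_{ij}\le u_{ij}\le(1+\theta)\hat u_{ij}$.

At step $i$ the agent takes the largest $y_i\ge0$ such that $\sum_{i'\le i}y_{i'}\hat u_{i'j}\le c_j$ for all $j$. It archives a new block for which equality holds.

Let $S$ be the final set. The blocks archived from step $i$ onward, excluding the last, have total size below $r_i$. Hence $\sum_{j\in S}u_{ij}\le2r_i$. Every clearing set $O$ has $\sum_{j\in O}u_{ij}\ge r_i$. Therefore
$$c(S)=\sum_iy_i\sum_{j\in S}\hat u_{ij}\le2\sum_iy_ir_i\le2(1+\theta)\sum_iy_i\sum_{j\in O}\hat u_{ij}\le2(1+\theta)\,c(O).\qquad∎$$

## C Proof of Lemma 1

**Step 1: the ledger.** Let $k=\lceil1/\varepsilon\rceil$ and $\eta=1/(5n)$. Let $\mathcal V$ be the set of vectors in $\{-1,0,1\}^n$ with at most $2k$ nonzero entries. For $v\in\mathcal V$ with $s\cdot v=0$, put $J_v=\{0\}$. Otherwise let $J_v$ be an interval $\pm[(1+\eta)^i,(1+\eta)^{i+1}]$, with $i\ge0$ an integer, that contains $s\cdot v$.

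The polyhedron $\{z:z\cdot v\in J_v\text{ for all }v\in\mathcal V\}$ is bounded and contains $s$, so it has a vertex $z$. This vertex is the unique solution of $n$ equations, each setting some $z\cdot v$ to an endpoint of $J_v$. The ledger lists these equations, using $O(k\log n+\log\log U)$ bits for each. For every $v\in\mathcal V$, the numbers $z\cdot v$ and $s\cdot v$ have the same sign, and
$$|s\cdot v-z\cdot v|\le\eta\,|z\cdot v|.\tag{3}$$
In particular, the agent can sort the blocks by size.

**Step 2: the set.** Call a block *heavy* if $c_j>y/k$ and *light* otherwise. Among subsets of $W$ of cost at most $y$, let $Q_0$ maximize
$$z(\text{heavy members})+(1-2\eta)\,z(\text{light members}).$$
Obtain $Q$ by adding the largest light block of $W\setminus Q_0$, if there is one. Then $c(Q)\le(1+\varepsilon)y$.

**Step 3: domination.** Let $O\subseteq W$ have cost at most $y$. Let $v$ be the indicator of the heavy part of $Q_0$ minus that of $O$. Each part has fewer than $k$ blocks, so $v\in\mathcal V$. Let $X$ and $X'$ be the light parts of $Q_0\setminus O$ and $O\setminus Q_0$.

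Maximality gives $z\cdot v\ge(1-2\eta)(z(X')-z(X))$. The map $x\mapsto x-\eta|x|$ is increasing, so (3) yields
$$s\cdot v\ge(1-2\eta)\big[(1-\eta)z(X')-(1+\eta)z(X)\big]\ge(1-3\eta)z(X')-(1-\eta)z(X).$$
Applying (3) to unit vectors gives $s(X)\ge(1-\eta)z(X)$ and $z(X')\ge(1-\eta)s(X')$. Thus
$$s(Q_0)-s(O)=s\cdot v+s(X)-s(X')\ge-4\eta\,s(X').$$
If $X'$ is empty, we are done. Otherwise the added block has size at least $s(X')/n\ge4\eta\,s(X')$. ∎

## D Proof of Proposition 2

Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2\beta\le\alpha$. For $\theta>0$ let $J$ be the least integer with $(2/3)^J\le\theta/2$. Fix $\theta\le\varepsilon/10$ so small that $20\theta J\le\varepsilon/(1+\varepsilon)$, and let $2^{1-g}\le\theta$. The runtime sends the rounded ledger and the difference ledger, $O(n\log n)$ bits in all.

Part (A) constructs a default path, and part (B) gives a random rule for leaving it. Parts (C) and (D) compare the path with the optimum. Part (E) computes the expected cost.

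### (A) The default path

First archive the set $H_0$ of blocks of cost zero, and assume it does not clear. Stage $i$ begins with $H_{i-1}$ archived and overflow $r_i=D-s(H_{i-1})>0$. Put $W_i=[n]\setminus H_{i-1}$ and $m_i=\hat r_i/(1+\theta)^2$. Since $\theta\le1/10$,
$$(1+\theta)^2m_i\le r_i\le(1+4\theta)m_i .$$

A set $S\subseteq W_i$ is

- a *completion* if $s(S)\ge r_i$;
- *plausible* if $\hat s(S)\ge m_i$;
- *safe* if $\hat s(S)\ge(1+4\theta)m_i$ or $S=W_i$.

The agent can recognize plausible and safe sets. Every safe set is a completion. Every set with $s(S)\ge r_i/(1+\theta)$ is plausible, and so every completion is plausible.

Let $A_i$ be a cheapest plausible set and $a_i=c(A_i)$, so that $0<a_i\le\mathrm{OPT}$. Define
$$B_i=\{j\in A_i:\ c_j\le2a_i\hat s_j/m_i\},\qquad H_i=H_{i-1}\cup B_i .$$
Summing the reverse inequality over $A_i\setminus B_i$ gives $\hat s(A_i\setminus B_i)\le m_i/2$. Hence $\hat s(B_i)\ge m_i/2$ and
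$$r_{i+1}\le\tfrac23r_i.\tag{4}$$
The path ends when $H_i$ clears. It does not depend on the coins. Write $h_i=c(B_i)\in(0,a_i]$ and $t_i=c(H_i)$.

For $S\subseteq W_i$ with $\hat s(S)\ge(1-\theta)m_i$, we have the dichotomy
$$S\cup B_i\text{ is safe}\qquad\text{or}\qquad c(B_i\setminus S)\le10\theta a_i.\tag{5}$$
Indeed, if the union is not safe then $\hat s(B_i\setminus S)<5\theta m_i$, and the definition of $B_i$ bounds the cost.

Let $R_i\subseteq[n]\setminus H_i$ be a cheapest set for which $B_i\cup R_i$ is safe. With $q_0=\infty$, define
$$f_i=\max\{a_i,c(R_i)\},\qquad q_i=\min\{q_{i-1},f_i\},\qquad p_i=\min\{q_{i-1},h_i+f_i\},\qquad\delta_i=p_i-q_i .$$
At the start of stage $i$ the agent knows a completion of cost at most $p_i$. It is either $B_i\cup R_i$ or the unarchived part of an earlier $R_j$. The definitions give $p_{i+1}\le q_i\le p_i$ and
$$\delta_i>0\ \Longrightarrow\ q_i=f_i\ \text{ and }\ \delta_i\le h_i\le q_i.\tag{6}$$
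In particular, $p_i\le2q_i$.

### (B) Leaving the path

Identify stage $i$ with the time interval $[t_{i-1},t_i)$. Stage by stage, we define a price $\pi(t)$ and a progress function $\rho(t)=\int_0^t du/\pi(u)$. Put
$$\rho_i=\rho(t_{i-1}),\qquad w_i=\max\{0,\ p_i(1-\rho_i)-q_i\},$$
so that $0\le w_i\le\delta_i\le h_i$. The price and the exit action depend on the offset $v=t-t_{i-1}$.

| Offset $v$ | Price $\pi$ | Exit action |
|---|---|---|
| $[0,w_i)$ | $q_i$ | *trial:* archive $Q(W_i,q_i+v)$, and repair if it fails to clear |
| $[w_i,\delta_i)$ | $p_i$ | archive the known completion |
| $[\delta_i,h_i)$ | $q_i$ | archive the known completion |

The agent draws $X\in[0,1]$ with density $e^x/(e-1)$. Let $\tau$ be the time at which $\rho$ reaches $X$, or $\infty$ if the path ends first. At the start of stage $i$ the agent can compute $\rho$ on the whole stage. If $\tau$ lies in the stage, it takes the exit action for time $\tau$, starting from $H_{i-1}$. Otherwise it archives $B_i$ and continues.

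It remains to specify the repair. A trial requires $w_i>0$, so $q_i=f_i\ge a_i$ by (6). The trial set $Q$ therefore has $s(Q)\ge s(A_i)\ge m_i$, which gives $\hat s(Q)\ge(1-\theta)m_i$. If $Q\cup B_i$ is safe, the repair archives $B_i$. Otherwise it archives $B_i\cup R_i$. In both cases the overflow clears, and by (5),
$$\text{the repair costs at most }(1+10\theta)q_i\le(1+\varepsilon)q_i.\tag{7}$$

Apart from repairs, a run that exits at time $\tau$ costs at most $(1+\varepsilon)(\tau+\pi(\tau))$. For the first row of the table this follows from Lemma 1. For the other two it follows from $t_{i-1}+p_i\le\tau+\pi(\tau)$.

### (C) The projected finishing time decreases

Let $T$ be the first time at which $\rho=1$ or the path ends, and let $\ell$ satisfy $t_{\ell-1}<T\le t_\ell$. For $i\le\ell$ define
$$G_i=t_{i-1}+p_i(1-\rho_i),\qquad G_i'=G_i-w_i=\min\{G_i,\ t_{i-1}+q_i\}.$$
We claim that
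$$G_1\ge G_1'\ge G_2\ge G_2'\ge\dots\ge G_\ell\ge G_\ell'\ge T.\tag{8}$$

Fix $i\le\ell$ and put $t=\min\{t_i,T\}$. Because $p_{i+1}\le q_i$ and $\rho(t)\le1$, the inequality to the right of $G_i'$ in (8) follows from
$$t+q_i(1-\rho(t))\le G_i'.\tag{9}$$
There are three cases.

1. *$w_i=0$.* Since $\pi\le p_i$ on the stage, $u+p_i(1-\rho(u))$ is nonincreasing there. It starts at $G_i=G_i'$, and $q_i\le p_i$, so (9) holds.
2. *$w_i>0$ and $t\ge t_{i-1}+\delta_i$.* Here $\delta_i-w_i=p_i\rho_i$, so $\rho(t)=2\rho_i+(w_i+t-t_{i-1}-\delta_i)/q_i$. The left side of (9) equals $t_{i-1}+q_i+\rho_i(p_i-2q_i)$, which is at most $t_{i-1}+q_i=G_i'$.
3. *$w_i>0$ and $t<t_{i-1}+\delta_i$.* Then $t=T$ and $i=\ell$. By (6), $T<t_{i-1}+q_i=G_i'$, which is the required inequality of (8).

This proves (8).

Define the *level* of a trial at offset $v$ in stage $i$ to be $x=t_{i-1}+q_i+v$. It lies in $[G_i',G_i)$. By (8), these intervals are pairwise disjoint and contained in $[T,\infty)$.

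### (D) A benchmark close to the optimum

Let $O$ be an optimal set. Let $j\le\ell$ be the first stage at which $(O\setminus H_{j-1})\cup B_j$ is safe, and put $j=\ell+1$ if there is none. Define $V=c(O\cup H_{j-1})$. We prove three facts.

*(i) $V\ge T$.* If $j=\ell+1$, then $V\ge t_\ell\ge T$. Otherwise $O\setminus H_{j-1}$ is plausible at stage $j$, and $O\setminus H_j$ is a candidate for $R_j$. Hence $c(O\setminus H_{j-1})\ge f_j\ge q_j$, and
$$V\ge t_{j-1}+q_j\ge G_j'\ge T .$$

*(ii) A trial of level $x$ can fail only if $x<V$.* Let $i\le\ell$ be its stage. If $i\le j$, then $(O\cup H_{j-1})\setminus H_{i-1}$ is a completion of cost $V-t_{i-1}$. When $x\ge V$ the trial set dominates this completion, so it clears. If $i>j$, then $x<G_i\le G_j'\le V$ in any case.

*(iii) $V\le(1+\varepsilon)\mathrm{OPT}$.* For $i<j$, apply (5) to $S=O\setminus H_{i-1}$. This gives
$$V\le\mathrm{OPT}+10\theta\sum_{i<j}a_i .$$
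Suppose $i+J\le j$. By (4), the set $H_{i+J-1}\setminus H_{i-1}$ has size at least $(1-\theta/2)r_i\ge r_i/(1+\theta)$. It is thus plausible at stage $i$, so $a_i\le t_{i+J-1}-t_{i-1}$. These terms sum to at most $Jt_{j-1}\le JV$.

Fewer than $J$ terms remain, and each is at most $\mathrm{OPT}\le V$. Hence $V\le\mathrm{OPT}+20\theta JV$, and the choice of $\theta$ gives (iii).

### (E) The expected cost

For $t<T$ we have $\Pr[\tau>t]=(e-e^{\rho(t)})/(e-1)$, and $\tau$ has density
$$\frac{e^{\rho(t)}}{(e-1)\pi(t)}\le\frac{\beta}{\pi(t)} .$$
Almost surely, either $\tau<T$ or the agent completes the path at cost at most $T$. By part (B), the expected cost apart from repairs is at most
$$(1+\varepsilon)\int_0^T\left(\frac{e-e^{\rho(t)}}{e-1}+\frac{e^{\rho(t)}}{e-1}\right)dt=(1+\varepsilon)\beta T .$$

At a trial time $\pi=q_i$, so by (7) the density times the repair cost is at most $(1+\varepsilon)\beta$. Within each stage, the map from trial times to levels is a translation. By (C) the images are disjoint, and by (C) and (ii) the levels of failed trials lie in $[T,V)$. The expected repair cost is therefore at most $(1+\varepsilon)\beta(V-T)$.

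The total is at most $(1+\varepsilon)\beta V\le(1+\varepsilon)^2\beta\,\mathrm{OPT}$. ∎

## E Proof of Proposition 3

For the first claim take $L=1$ and $\sigma(x)=x+1$. For the second take $L=\max\{2,\lfloor\alpha\rfloor\}$ and $\sigma(x)=(L+1)^x$. In both cases $\alpha<L+1$, and $L\sigma(x)<\sigma(x')$ for integers $0\le x<x'$.

Fix a constant $M$ with $(L+1)(1-L/M)>\alpha$. Let $N=\lfloor n/(2M)\rfloor$ and $b=\lfloor(\log U)/4\rfloor$. Let $d$ be the largest integer with
$$2^d\le N/M\qquad\text{and}\qquad\sigma(2^d-1)\le2^b .$$
Then $d=\Theta(\log\min\{n,U\})$ in the first case and $d=\Theta(\log\log U)$ in the second. We show that $I=\Omega(Nd)$.

**Step 1: the instances.** Take $M$ columns of $N$ blocks. Each has a $d$-bit label $x$, read as an integer, and size $\sigma(x)$. Add auxiliary blocks of sizes $2^0,\dots,2^b$, pad to $n$ blocks with blocks of size one, and set $D=2^b$.

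A *query* consists of a uniform $t\in[d]$, a uniform $w\in\{0,1\}^{t-1}$, and one uniformly chosen *candidate* in each column. Let $x^*$ be the label $w10\cdots0$. The auxiliary blocks in the binary expansion of $D-\sigma(x^*)$ cost $0$. The candidates cost $1$, and all other blocks cost $L+1$.

Under the law $P_0$, every candidate's label begins with $w0$. Under $P_j$, for $j\in[M]$, the label of candidate $j$ begins with $w1$ instead. All other label bits are independent and uniform.

**Step 2: the agent must find candidate $j$.** Let $E_j$ be the event that candidate $j$ is among the first $L$ archived blocks of positive cost and is preceded by no block of cost $L+1$.

Under $P_j$, candidate $j$ and the free blocks clear, so $\mathrm{OPT}\le1$. The free blocks together with any $L$ other candidates do not clear. The agent therefore pays at least $L+1$ outside $E_j$, and
$$\alpha\ge(L+1)(1-P_j(E_j)).$$
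At most $L$ of the events occur in any run, so some $j$ has $P_0(E_j)\le L/M$. Fix this $j$.

**Step 3: the two laws are close.** The event $E_j$ is determined by $Y$, $\omega$, the query and the labels $x_{-j}$ outside column $j$. Indeed, these determine every exact bar reading until candidate $j$ or a block of cost $L+1$ is archived.

The coins, the query and $x_{-j}$ have the same joint law under $P_0$ and $P_j$. Given them, let $\Delta$ be the total variation distance between the two laws of $Y$. It depends only on $\omega$, $x_{-j}$, $t$, $w$ and the position $i$ of candidate $j$.

Fix $\omega$ and $x_{-j}$, and apply (2) and (P2) to a uniformly labeled column $j$. This gives
$$\mathbb E_{t,w,i}\,\Delta^2\le\frac{2\ln2\cdot I}{Nd}.$$

Given $(t,w)$, and averaging over the positions of the other candidates, $x_{-j}$ has density $\Lambda=\prod_{j'\ne j}2^tK_{j'}/N$ with respect to uniform labels. Here $K_{j'}$ counts the labels in column $j'$ that begin with $w0$. Under uniform labels these counts are independent binomials, so $\mathbb E\Lambda^2\le(1+2^t/N)^{M-1}\le e$. By Cauchy–Schwarz, with the expectation taken over uniform $x_{-j}$,
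$$|P_j(E_j)-P_0(E_j)|\le\mathbb E[\Lambda\Delta]\le\sqrt{\frac{2e\ln2\cdot I}{Nd}}\le2\sqrt{\frac{I}{Nd}} .$$

**Step 4: combine.** We obtain $\alpha\ge(L+1)\big(1-L/M-2\sqrt{I/(Nd)}\big)$. By the choice of $M$, this forces $I=\Omega(Nd)$. ∎

## F Proof of Proposition 4

Let $P\ge2$ be a large constant integer and $K=P^2$. Let $\mu$ be the law on $[K]$ with $\Pr[T>x]=(1-1/P)^x$ for $0\le x<K$.

**Step 1: the sizes.** Put
$$\Gamma=2^{g+1},\qquad d=\left\lfloor\frac{\log U-1}{(g+1)(K+1)}\right\rfloor,\qquad m=(K+1)d\le n/2 .$$
There are $m$ *rungs*, of sizes $\sigma_u=(2^g+1)\Gamma^{m-u}$ for $u\in[m]$. We also index them lexicographically by $(t,k)\in[d]\times[K+1]$. Summing a geometric series gives
$$\sum_{u'>u}\sigma_{u'}<\Gamma^{m-u}\qquad(0\le u\le m).\tag{10}$$

Set $D=2\Gamma^m\le U$. The other $N=n-m$ blocks are *carriers*. With independent symbols $T_{i,t}\sim\mu$, carrier $i$ has size
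$$D-\sum_{t\in[d]}\ \sum_{k\le T_{i,t}}\sigma_{t,k}.$$
By (10), any two carriers clear. By (2), there is a pair $(i,t)$ for which $T:=T_{i,t}$ and $Z:=(Y,\omega,T_{i,<t})$ satisfy $\mathrm{MI}(T;Z)\le I/(Nd)$.

**Step 2: the costs.** The following blocks cost $0$:

- carrier $i$;
- the rungs $(t',k)$ with $t'<t$ and $k\le T_{i,t'}$;
- the rung $(t,K+1)$.

The rungs $(t,1),\dots,(t,K)$ cost $1$, and all other blocks cost $P$. These costs are determined by $Z$. By (10), the free blocks and the rungs $(t,1),\dots,(t,T)$ clear. Hence $\mathrm{OPT}\le\min\{T,P\}$.

**Step 3: the bar does not reveal $T$.** Consider a moment at which no block of cost $P$ has been archived and one of the rungs $(t,1),\dots,(t,T)$ remains.

If carrier $i$ remains, the overflow is $D$ minus the sizes of the archived rungs. This is positive and does not depend on $T$.

Otherwise the overflow is a combination of rung sizes with coefficients in $\{-1,0,1\}$. Its first nonzero coefficient is $+1$. This coefficient sits at the first unarchived rung $u$ in the list consisting of the free rungs with $t'<t$, followed by $(t,1),\dots,(t,K)$. By (10), the overflow lies strictly between $2^g\Gamma^{m-u}$ and $(2^g+2)\Gamma^{m-u}$. The bar therefore shows $2^g\Gamma^{m-u}$, whatever $T$ is.

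Simulate the agent on these readings until it archives a block of cost $P$ or all $K$ rungs of cost one. Let $b\le K$ be the number of cost-one rungs it archives. Then $b$ is a function of $Z$.

The real run follows the simulation at least until it has archived all of $(t,1),\dots,(t,T)$ or a block of cost $P$. If $T>b$, it therefore pays at least $b+P$. If $T\le b$, it either archives those $T$ rungs or follows the whole simulation, and so pays at least $T$. Its cost is thus at least
$$\varphi(b,T)=\min\{b,T\}+P\cdot\mathbf 1[T>b]\ \in[0,2K].$$
By (P1), the law of $(b,T)$ is within $\xi=\sqrt{I/(Nd)}$ of the product of its marginals. Since $Nd=\Omega(n\log U)$, it suffices to bound $\xi$ below by a positive constant.

**Step 4: randomized schemes.** For fixed $b<K$, summing tails gives $\mathbb E_\mu\varphi(b,T)=P$. For $b=K$ the expectation is $P(1-(1-1/P)^K)\ge P(1-e^{-P})$. Also $\mathbb E_\mu\min\{T,P\}=P(1-(1-1/P)^P)$. Hence
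$$P(1-e^{-P})-2K\xi\le\alpha P\big(1-(1-1/P)^P\big).$$
If $\alpha<\beta$, a large enough $P$ makes this a positive lower bound on $\xi$.

**Step 5: deterministic schemes.** Choose $P$ with $2-1/P>\alpha$. If $T=\min\{b+1,K\}$, then $\varphi(b,T)\ge(2-1/P)\min\{T,P\}$, which violates the guarantee. This event therefore has probability zero. Under the product law its probability is at least $\min_x\mu(x)>0$, so $\xi\ge\min_x\mu(x)$. ∎

## G Proof of Theorem 2

**(A) Upper bounds.** Archive the free blocks first. Suppose that for each $y$ the agent can find a set of cost at most $\lambda y$ that clears whenever $y\ge\mathrm{OPT}$. Draw $\zeta$ uniformly from $[0,1)$. As in [5, 7], archive these sets for the increasing values $y=e^{i+\zeta}$, $i\in\mathbb Z$, skipping values below the least positive cost.

The first value that is at least $\mathrm{OPT}$ has mean $(e-1)\mathrm{OPT}$. The sum of all values up to it is at most $\beta$ times as large. The ratio is therefore at most $\lambda e$.

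Lemma 1 gives $\lambda=1+\varepsilon$. Together with the exact ledger, this proves the bound for $\alpha>e$.

A rounded ledger of precision $\theta$ gives $\lambda=2+\theta$. Sort the blocks with $0<c_j\le y$ by decreasing $\hat s_j/c_j$. Let $Q$ be the shortest prefix of cost at least $(1+\theta)y$, or the whole list if there is none. Then $c(Q)\le(2+\theta)y$.

The whole list dominates trivially. Otherwise let $\gamma$ be the ratio $\hat s_j/c_j$ of the last block of $Q$. Any set $O$ of positive-cost blocks with $c(O)\le y$ has $c(Q\setminus O)\ge(1+\theta)c(O\setminus Q)$. Hence
$$s(Q\setminus O)\ge\gamma\,c(Q\setminus O)\ge(1+\theta)\gamma\,c(O\setminus Q)\ge s(O\setminus Q).$$
This proves the upper bound for $\alpha>2e$, and Proposition 3 matches it.

**(B) Lower bound for $\alpha<e$.** Use the rungs and the overflow $D$ of Appendix F, with $g=1$ and a large constant $K$. Now let the symbols satisfy $\Pr[T_{i,t}\ge x]=1/x$ for $x\in[K]$, and give carrier $i$ size $D-\sum_t\sigma_{t,K+1-T_{i,t}}$. Choose $(i,t)$, $T$ and $Z$ as before.

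Carrier $i$, the rung $(t,K+1)$ and the rungs $(t',K+1-T_{i,t'})$ with $t'<t$ are free. For $x\in[K]$, the rung $(t,K+1-x)$ costs $x$. All other blocks cost $K$. By (10), $\mathrm{OPT}\le T$, and the blocks of cost below $T$ do not clear even together.

With only a flag, $Z$ determines the order in which the agent archives blocks. Let $x_1<\dots<x_r=K$ be the successive positive record costs in that order, and put $x_0=0$. The agent pays at least $\sum_ux_u\mathbf 1[T>x_{u-1}]$, a quantity at most $K^2$.

Suppose $T$ were independent of $Z$, and let $L\in[2,K]$ be an integer. Using $a\ge e\ln a$, the conditional mean of this quantity would be
$$\sum_u\frac{x_u}{x_{u-1}+1}\ \ge\ \Big(1-\frac1L\Big)\sum_{u:\,x_u\ge L}\frac{x_u+1}{x_{u-1}+1}\ \ge\ \Big(1-\frac1L\Big)\,e\ln\frac{K+1}{L}.$$
Since $\mathbb ET\le1+\ln K$, (P1) gives
$$\Big(1-\frac1L\Big)e\ln\frac{K+1}{L}-K^2\sqrt{\frac{I}{Nd}}\ \le\ \alpha(1+\ln K).$$
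Taking first $L$ and then $K$ large forces $I=\Omega(Nd)=\Omega(n\log U)$. The exact ledger matches this. ∎

## H Limitations

Theorem 1 does not cover the ratios $\beta$ and $2$ themselves, or the range $n<\log U$. The bound in Proposition 4 decays as $1/g$, so that proposition does not extend to an exact bar, although Propositions 1–3 do. With only a flag, we have not determined the optimal length for $e\le\alpha\le2e$.

The results concern information and not running time. In particular, the policy of Proposition 2 solves knapsack subproblems exactly. We treat one overflow event with additive costs, and we have not tested whether language models follow these policies.
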